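# THE PARKING PERMIT PROBLEM WITH NOISY ADVICE: A SQUARE-ROOT THRESHOLD AND AN INVERSE ACKERMANN RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the parking permit problem with $K$ nested permit types, where a permit of duration $D$ costs $D^\gamma$. Every permit longer than a day comes with one bit of advice, which is flipped independently with a fixed probability. If each bit arrives when its permit starts, the optimal randomized competitive ratio is $\Theta((\log K)^{1-\gamma})$, the same order as without advice. If all bits arrive in advance, this remains true for $\gamma<1/2$. For $\gamma>1/2$ the optimal ratio then drops to $\Theta(\alpha(K)^{1-\gamma})$, where $\alpha$ is the inverse Ackermann function.

## 1 INTRODUCTION

Learning-augmented algorithms are usually evaluated at two extremes. Consistency describes them when the prediction is correct, and robustness describes them when it is adversarial. A predictor that answers many separate questions will typically get some fraction of them wrong, and then neither measure tells us how useful it is.

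Anonymous (n.d.) proposed such a predictor for the parking permit problem with daily, weekly and yearly permits. It gives one bit for the year and one for each week, saying whether that permit is worth buying. We keep this form of advice and ask: *if every bit is wrong with probability $p$, does the advice keep the competitive ratio bounded as permit types are added?*

It does not, however small $p>0$ is. The rate of growth depends on when the bits arrive and on the exponent $\gamma$ that relates price to duration.

| Advice | $\gamma<1/2$ | $\gamma>1/2$ |
|---|---|---|
| none | $\Theta((\log K)^{1-\gamma})$ | $\Theta((\log K)^{1-\gamma})$ |
| at the start of each permit | $\Theta((\log K)^{1-\gamma})$ | $\Theta((\log K)^{1-\gamma})$ |
| all in advance | $\Theta((\log K)^{1-\gamma})$ | $\Theta(\alpha(K)^{1-\gamma})$ |

Theorems 1 and 2 give the upper bounds, and Theorems 3 and 4 give the lower bounds. The first two rows also hold at $\gamma=1/2$. For the last row at $\gamma=1/2$ we prove only that the ratio is $\Omega(\sqrt{\log\log K})$ and $O(\sqrt{\log K})$.

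### 1.1 PROBLEM DEFINITION

Fix an integer $d\ge2$ and a real $\gamma\in(0,1)$, and put $b=d^\gamma$. The permits are the nodes of a complete $d$-ary tree with levels $0,\dots,K-1$. The leaves, at level $0$, are the days in chronological order. A node $v$ of level $j$ covers the $d^j$ days below it and costs $C_v=b^j$. For $K=3$ the nodes are the days, the weeks and the year.

The set of rainy days is fixed beforehand and revealed day by day. Each rainy day must be covered by a purchased permit when it occurs. Let $f(v)$ be the optimal cost of covering the rainy days of $v$. Thus $f$ equals $1$ on rainy days and $0$ on other days, and
$$f(v)=\min\Big\{C_v,\sum_{u\text{ child of }v}f(u)\Big\}.\tag{1}$$
The value at the root is $OPT$. We call $v$ *tight* if $f(v)=C_v$.

Define $A_0(x)=x+1$ and $A_{s+1}(x)=A_s^{(x)}(x)$, where the superscript denotes iteration. Put $\alpha(K)=\min\{n\ge1:A_n(2)\ge K\}$. For positive integers $x$, the value $A_s(x)$ is monotone in $s$ and in $x$. Also, $A_3$ grows at least as fast as a tower of twos, and $A_{n+1}(2)\ge A_n(n)$.

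### 1.2 PREDICTION MODEL

For every node $v$ other than a day, the algorithm receives a bit $P_v$. Its correct value is $1$ if $v$ is tight and $0$ otherwise. With correct bits, it is optimal to buy the maximal advised nodes and the remaining rainy days.

Each bit is flipped independently with a known probability $p\in(0,1/2)$. In the *late* model, which has the timing of Anonymous (n.d.), $P_v$ arrives when $v$ starts. In the *early* model all bits arrive before the first day.

An algorithm is $R$-competitive if $\mathbb E\,ALG\le R\cdot OPT$ for every schedule. The expectation is over the flips and the algorithm's own randomness. The optimal ratios satisfy $R_{\rm early}\le R_{\rm late}\le R_{\rm none}$. All constants below may depend on $d$, $\gamma$ and $p$, but not on $K$.

### 1.3 RELATED WORK

Meyerson (2005) introduced the problem and proved that its randomized ratio is $\Theta(\log K)$. Coester & Turoczy (2026) sharpened this to $\ln K+\ln\ln K+O(1)$. These results concern the worst price list. Theorem 1 shows that every fixed geometric list admits a smaller order.

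Predictions for three permit types were studied by Kharchenko & Kononov (2024) and Anonymous (n.d.). For general $K$, Ameli et al. (2025) use predicted requests, and Coester et al. (2026) use a predicted dual solution. These two works improve on the worst case when an $\ell_1$ error is small, whereas here a constant fraction of all bits is wrong.

Noisy predictions have been considered for ski rental by Anand et al. (2020). Gupta et al. (2022), Emek et al. (2023) and Dallot et al. (2026) study general models of randomly corrupted advice. We do not know of a threshold in the prices, or of an inverse Ackermann ratio, in these models.

We use the primal-dual method of Buchbinder & Naor (2009), and the greedy dual of the deterministic algorithm of Coester & Turoczy (2026). The use of Ackermann iterates in Lemma 3 is modelled on the analysis of set union by Tarjan (1975). Hiding a sparse signal by a second moment bound is standard in statistics (Ingster, 1997). The exponent $1-\gamma$ has an analogue in the exact Hausdorff measure of random fractals (Graf et al., 1988).

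## 2 A PRIMAL-DUAL ALGORITHM WITHOUT ADVICE

The linear relaxation minimizes $\sum_vC_vx_v$ over $x\ge0$, subject to $\sum_{v\ni t}x_v\ge1$ for each rainy day $t$. Its dual has a variable $\xi_t\ge0$ for each rainy day:
$$\sum_t\xi_t\to\max,\qquad \xi(v):=\sum_{t\in v}\xi_t\le C_v\quad\forall v.$$
Every feasible dual solution satisfies $\xi(v)\le f(v)$.

A deterministic online fractional algorithm for laminar set cover can be rounded online with at most four times its cost in expectation (Coester et al., 2026, Lemma 2.1). It therefore suffices to give a fractional algorithm. In ours, each permit inherits half of the fraction of its predecessor. Let $x_j$ be the fraction held of the current permit of level $j$, initially $0$, and let $\varepsilon_j=(j+2)^{-2}$.

**Algorithm 1** Fractional algorithm with inheritance

1. When a node of level $j$ starts, set $x_j\leftarrow x_j/2$ and buy this fraction of it.
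2. On a rainy day $t$, while $\sum_jx_j<1$, raise $\xi_t$ at rate $1$ and each $x_j$ at rate $(x_j+\varepsilon_j)/b^j$.

**Theorem 1.** *For every $\gamma\in(0,1)$, $R_{\rm none}=O((\log K)^{1-\gamma})$.*

*Proof.* Step 2 spends at rate $\sum_j(x_j+\varepsilon_j)\le2$. Later nodes inherit each increment with weights $1/2,1/4,\dots$, so the total cost is at most $4\sum_t\xi_t$.

Let $v$ have level $j$, and let $g$ be the largest integer with $d^g\le\ln(j+3)$. Then $0\le g\le j$. Put $s=j-g$. The quantity $\ln(x_s+\varepsilon_s)$ stays in an interval of length $\ln(1+1/\varepsilon_s)\le2\ln(j+3)$. During $v$ it gains $\xi(v)/b^s$ in step 2 and loses at most $d^g\ln2$ in step 1. Hence
$$\xi(v)\le3\ln(j+3)\,b^{-g}C_v\le3b\,(\ln(j+3))^{1-\gamma}C_v .$$
So $\xi$ becomes feasible after division by $3b(\ln(K+2))^{1-\gamma}$. □

## 3 A PRIMAL-DUAL ALGORITHM WITH EARLY ADVICE

In this section $\gamma>1/2$ and the advice is early. The algorithm uses two procedures. The first estimates from the bits how much rain a node will contain. The second decides, from the past rain alone, which estimates the algorithm can afford to consult.

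On every rainy day $t$, covered or not, we set $\xi_t=\min_{v\ni t}(C_v-\xi(v))$. We call $\xi(v)$ the *mass* of $v$, and call $v$ *saturated* if $\xi(v)=C_v$. Saturated nodes are tight, and a rainy day lies in a saturated node as soon as it has been processed.

Let $\operatorname{res}(w)$ be the minimum of $C_v-\xi(v)$ over the proper ancestors $v$ of $w$, taken when $w$ starts. The final mass of $w$ satisfies
$$\min\{f(w),\operatorname{res}(w)\}\le\xi(w)\le\operatorname{res}(w).\tag{2}$$
Indeed, if a proper ancestor is saturated by the end of $w$, then $\xi(w)=\operatorname{res}(w)$. Otherwise the maximal saturated nodes inside $w$ cover its rain at cost $\xi(w)$.

Let $\xi(w,i)$ be the mass of those days of $w$ that lie in a tight node with level in $[1,i]$.

### 3.1 THE ESTIMATION PROCEDURE

**Lemma 1.** *There are constants $c_1,\theta\in(0,1)$ and $c_2$ with the following property. For every node $w$ of level $j$ and every $1\le i\le j$, one can compute from the bits a randomized estimate $X(w,i)$ such that*
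$$c_1\xi(w,i)\le\mathbb EX(w,i)\le f(w),\qquad \operatorname{sd}X(w,i)\le c_2\theta^{j-i}C_w,$$
*where $\operatorname{sd}$ denotes standard deviation.*

*Proof.* Put $\rho=\sqrt d/b$, which is less than $1$ because $\gamma>1/2$. Choose $\theta\in(\rho,1)$ and an integer $L$ with $(\rho/\theta)^L\le1-\theta$. Let $\pi=(1-2p)/(2-2p)$ and $\lambda=\pi(1-\rho)^2/8$.

Turn each bit into a sign. If $P_v=0$, set $Z_v=-1$ with probability $1/(2-2p)$. In all other cases set $Z_v=1$. Then $\Pr[Z_v=1]$ equals $1/2+\pi$ if $v$ is tight and $1/2$ otherwise.

For $v$ of level $j$ and $1\le k\le j$, define from the bottom up
$$S_v^k=\sum_{u\text{ child of }v}X_u^k\quad(k<j),\qquad S_v^j=\lambda C_vZ_v .$$
Here $X_v^k$ is $S_v^k$ clipped to $[-T_v^k,T_v^k]$, where
$$T_v^k=\Big(C_v-\sum_{l<k}|S_v^l|\Big)^+\ \text{ if }L\mid j,\qquad T_v^k=\infty\ \text{ otherwise}.$$
If $L\mid j$, then $\sum_{l\le k}|X_v^l|=\min\{C_v,\sum_{l\le k}|S_v^l|\}$. It follows that $\sum_k|X_v^k|\le MC_v$ at all nodes, with $M=L(d/b)^L$. We set $X(w,i)=M^{-1}\sum_{k\le i}X_w^k$.

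*Deviation.* Let $\sigma_j$ be the maximum of $\operatorname{sd}(X_v^k)/(\theta^{j-k}C_v)$ over $k$ and over nodes of level $j$, with $\sigma_0=0$. Define $\sigma'_j$ in the same way for $S$. Different children are independent, so $\sigma'_j\le\max\{1,(\rho/\theta)\sigma_{j-1}\}$.

If $L\nmid j$, then $\sigma_j=\sigma'_j$. Otherwise $X_v^k$ is $1$-Lipschitz in each of $S_v^1,\dots,S_v^k$. Comparison with an independent copy gives $\operatorname{sd}X_v^k\le\sum_{l\le k}\operatorname{sd}S_v^l$, so $\sigma_j\le\sigma'_j/(1-\theta)$. By induction, $\sigma_j'\le1$ at multiples of $L$ and $\sigma_j\le1/(1-\theta)$ everywhere. Summing over $k\le i$ gives the deviation bound.

*Upper bound on the mean.* Independently for each $v$, couple $Z_v$ with a uniform sign $\tilde Z_v\le Z_v$ that equals $Z_v$ unless $v$ is tight. Compute $\tilde S$ and $\tilde X$ from these signs, keeping the original thresholds $T_v^k$.

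The thresholds of coordinate $k$ depend only on signs of levels below $k$. Conditionally on those signs, the variables $\tilde X^k$ are symmetric, and they are independent on disjoint subtrees. Therefore
$$\mathbb E\tilde X_v^k=0,\qquad \mathbb E|\tilde S_v^k|\le\lambda b^kd^{(j-k)/2}=\lambda\rho^{j-k}C_v.\tag{3}$$

Clipping is monotone and $1$-Lipschitz, so $0\le X_v^k-\tilde X_v^k\le S_v^k-\tilde S_v^k$. We view these differences as the flow leaving and entering $v$. Flow is created only at tight nodes, moves upward, and may be partly lost at each node.

By (3), $m(v)=\sum_k\mathbb EX_v^k$ is the expected flow leaving $v$, and all its terms are nonnegative. If $v$ is tight, then $m(v)\le MC_v=Mf(v)$. Otherwise $m(v)$ is at most the sum of $m$ over the children. By (1), $m\le Mf$ everywhere.

*Lower bound on the mean.* Call $v$ *$k$-quiet* if $\sum_{l\le k}|\tilde S_v^l|\le C_v/4$. Consider such a node. If $\sum_{l\le k}|S_v^l|\le C_v/2$, neither computation clips a coordinate $l\le k$, so no flow is lost in these coordinates. Otherwise $\sum_{l\le k}|X_v^l|\ge C_v/2$, so the flow leaving $v$ in these coordinates is at least $C_v/4$.

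Call a tight node $u\subseteq w$ of level $k\in[1,i]$ *good* if $Z_u\ne\tilde Z_u$ and every node on the path from $u$ to $w$ is $k$-quiet. By (3) and Markov's inequality, this has probability at least $\pi-4\lambda/(1-\rho)^2=\pi/2$.

For a good $u$, let $\hat u$ be the highest node on that path that loses flow in a coordinate $l\le k$. If there is none, let $\hat u=u$. In both cases a flow of at least $2\lambda C_{\hat u}$ leaves $\hat u$ in these coordinates and passes through $w$ without further loss.

The maximal nodes $\hat u$ are disjoint and cover all good nodes. By dual feasibility, the flow leaving $w$ in coordinates up to $i$ is at least $2\lambda$ times the mass of the union of the good nodes. Its expectation is therefore at least $\lambda\pi\,\xi(w,i)$. We take $c_1=\lambda\pi/M$. □

### 3.2 THE LICENSING PROCEDURE

An estimate that uses levels close to that of $w$ fails with constant probability, and we cannot pay for such failures at all $K$ levels. We will consult an estimate only after the past rain has provided something to charge its failure to.

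Let $n=\alpha(K)$. Let $g$ and $h$ be the least integers with $d^g\ge8(n+1)$ and $b^h\ge d^g$. Put
$$\tau=\frac{b-1}{8bd}\Big(\frac bd\Big)^g,\qquad\kappa=\frac{\tau}{6b^h},\qquad H=c_3h,$$
where $c_3\ge2$ is an integer constant chosen later. Then $1/\tau=O(n^{1-\gamma})$ and $H=O(\log(n+1))$.

Fix a node $v$ of level $j$. Its *near descendants* are those between $1$ and $h$ levels below it. The *age at $v$* of a day of $v$ is $j-i$, where $i\ge1$ is the lowest level of a tight node containing the day. The age is $-\infty$ if there is no such node. Thus the mass of age at least $a$ in $w\subseteq v$ is $\xi(w,j-a)$. Put
$$s_a(w)=2\xi(w,j-a)-\xi(w),\qquad B(x)=\{A_s^{(r)}(x):0\le s<n,\ 1\le r\le x\}.$$

An integer $x$ with $H\le x<j$ becomes *licensed at $v$* as soon as one of the following holds.

- **(L1)** A finished near descendant has mass at least $\kappa C_v$ with ages in $[H,x]$.
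- **(L2)** For some $a\in B(x)$, two finished near descendants satisfy $s_a(w)\ge\kappa C_v$ and $s_a(w')\le-\kappa C_v$.

Since $H\ge h$, both conditions can be checked online. Neither depends on the bits.

**Lemma 2.** *The nodes at which a given $x$ is ever licensed have total price at most $2nhx\cdot OPT/\kappa$.*

*Proof.* A day has age in $[H,x]$ at no more than $x$ nodes. So (L1) accounts for a total price of at most $x\cdot OPT/\kappa$.

For (L2), fix $a$ and put
$$\Phi_j=\sum_{v\text{ of level }j}\min\{\xi(v),2\xi(v,j-a)\}\in[0,OPT].$$
Let $v$ have level $j\ge h$, and let $u$ range over its descendants of level $j-h$. Since $s_a$ is additive,
$$\min\{\xi(v),2\xi(v,j-a)\}-\sum_u\min\{\xi(u),2\xi(u,j-a)\}=\min\Big\{\sum_us_a(u)^+,\sum_us_a(u)^-\Big\}.$$
The right side is nonnegative, and it is at least $\kappa C_v$ if (L2) holds at $v$ with this $a$. Also $\xi(u,j-a)\ge\xi(u,j-h-a)$. Hence such nodes of level $j$ have total price at most $(\Phi_j-\Phi_{j-h})/\kappa$. The sum over $j$ is at most $h\cdot OPT/\kappa$. Finally, $|B(x)|\le nx$. □

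**Lemma 3.** *Let $v$ be a saturated node of level $j\ge1$ in which less than $1/48$ of the mass has age below $H$. Then $v$ has disjoint near descendants of total mass at least $C_v/2$ such that each of them, $w$, satisfies:*

- $\xi(w)\ge\tau C_w$;
- $\xi(w,j-x)\ge\xi(w)/3$ *for some $x$ that is licensed at $v$ when $w$ starts.*

*Proof.* Among the nodes at least $g$ levels below $v$ with mass at most $d^{-g}C_v$, call the maximal ones *blocks*. They partition $v$ and are near descendants. A block more than $g$ levels below $v$ has a parent of mass above $d^{-g}C_v$, so each level has at most $d^{g+1}$ blocks.

The blocks with $\xi(w)<\tau C_w$ therefore have total mass at most $\sum_{s\ge g}d^{g+1}\tau b^{-s}C_v=C_v/8$. The blocks in which more than $1/6$ of the mass has age below $H$ also have total mass at most $C_v/8$. Discard both kinds. Every remaining block has mass at least $6\kappa C_v$.

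For a remaining block $w$, let $q_1(w)$ and $q_2(w)$ be the least $a$ such that at least $1/3$, respectively $2/3$, of its mass has age at most $a$. Then $H\le q_1(w)\le q_2(w)<j$, and:

1. mass at least $\kappa C_v$ in $w$ has age in $[H,q_1(w)]$;
2. $s_a(w)\ge\kappa C_v$ for $a\le q_1(w)$, and $s_a(w)\le-\kappa C_v$ for $a>q_2(w)$;
3. at least $1/3$ of the mass of $w$ has age at least $q_2(w)$.

Call $w$ *missed* if $q_2(w)$ is not licensed when $w$ starts. It suffices to show that at most $n+1$ blocks are missed, since their mass is then at most $C_v/8$.

Suppose that $w_1,\dots,w_{n+2}$ are missed, listed from the latest to the earliest. Put $x_k=q_2(w_k)$ and $z=q_1(w_{n+2})$. Property 1 and (L1) give $x_k<q_1(w_{k+1})$, so
$$x_1<\dots<x_{n+1}<z<K\le A_n(x_1).$$
For $k\le n$, the set $B(x_k)$ does not meet $(x_{k+1},z]$. Otherwise, by property 2, the blocks $w_{n+2}$ and $w_{k+1}$ would license $x_k$ through (L2).

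We show by induction that $z<A_{n+1-k}(x_k)$ for $k\le n+1$. Assume this for some $k\le n$, and put $s=n-k$. Let $e$ be the last of the iterates $x_k,A_s(x_k),A_s^{(2)}(x_k),\dots$ that does not exceed $z$. Then $e=x_k$ or $e\in B(x_k)$, so $e\le x_{k+1}$. Hence $z<A_s(e)\le A_s(x_{k+1})$.

For $k=n+1$ we get $z<x_{n+1}+1$, a contradiction. □

### 3.3 THE ALGORITHM

**Algorithm 2** Primal-dual algorithm with early advice, on day $t$

1. For each node $w$ that starts on day $t$, from the largest to the smallest:
   - For each $v$ having $w$ as a near descendant, and each $x$ licensed at $v$, consult $X(w,j-x)$, where $j$ is the level of $v$.
   - If such an estimate is at least $c_1\tau C_w/6$ and $\operatorname{res}(w)\ge\tau C_w$, then $v$ *marks* $w$.
   - If $w$ is marked and lies in no purchased node, buy $w$.
2. If $t$ is rainy, set $\xi_t$. If it is also uncovered, buy a saturated node containing it. We call this purchase *forced*.

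**Theorem 2.** *For $\gamma>1/2$, Algorithm 2 is $O(\alpha(K)^{1-\gamma})$-competitive.*

*Proof.* Call $v$ *faulty* if some estimate $X(w,j-x)$ consulted for $v$ differs from its mean by more than $c_1\tau C_w/12$. By Lemma 1 and Chebyshev's inequality, a given estimate does so with probability $O(\tau^{-2}\theta^{2(x-h)})$. We divide the purchases into four groups.

1. *Faulty nodes and nodes marked by them.* A node together with its near descendants makes at most $2d^h$ nodes. By Lemma 2, the expected cost of this group is at most
$$\sum_{x\ge H}\frac{2nhx\cdot OPT}{\kappa}\,(2d^h)^2\,O(\tau^{-2}\theta^{2(x-h)})\le2^{O(h)}\,OPT\sum_{x\ge H}x\theta^{2x}.$$
The constant in $2^{O(h)}$ does not depend on $c_3$. We choose $c_3$ so that this bound is at most $OPT$.

2. *Other purchases in step 1.* These nodes are disjoint. For each of them, the estimate of a nonfaulty marker has mean at least $c_1\tau C_w/12$. Lemma 1 and (2) give $\xi(w)\ge c_1\tau C_w/12$. The group costs $O(OPT/\tau)$.

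3. *Forced purchases of days, and of nodes in which at least $1/48$ of the mass has age below $H$.* Ages at a saturated node of positive level are nonnegative. A day has age in $[0,H)$ at no more than $H$ nodes. The group costs at most $(1+48H)\,OPT$.

4. *Other forced purchases.* Such a node $v$ is not faulty and satisfies the hypothesis of Lemma 3. Each descendant $w$ given by that lemma has $\operatorname{res}(w)\ge\tau C_w$ by (2). It also has a consulted estimate with mean at least $c_1\tau C_w/3$, so $v$ marks it. We pay for $v$ by charging $2\xi_t$ to each day $t$ of these descendants.

   A marked node is covered from its start, so no forced purchase lies inside it. Consider the highest node that charges a day $t$, through a marked node $w$. Every node that charges $t$ strictly contains $w$, so there are at most $h$ of them. The group costs at most $2h\cdot OPT$.

The total is $O(H+1/\tau)\,OPT=O(n^{1-\gamma})\,OPT$. □

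**Remark 1.** Simulate Algorithms 1 and 2 and the algorithm that obeys the advice. On each rainy day, use the permit of whichever has paid least after serving that day. This standard combination pays at most three times the least of the three costs. It keeps the bound of Theorem 2, is $3$-consistent, and is $O((\log K)^{1-\gamma})$-robust against arbitrary bits.

**Remark 2.** If days also carry noisy bits, the ratio for $\gamma>1/2$ becomes $O(1)$. Indeed, level $0$ can then be included in Lemma 1 and in the definition of age, with $x=j$ allowed. All mass at $v$ has age $j$, so by (L1) at most one block is missed, and $n=1$ suffices. Theorem 4 shows that the absence of daily bits makes the ratio unbounded.

## 4 LOWER BOUNDS

### 4.1 A SCALE-FREE GAME

Consider the infinite $d$-ary tree in which a node at depth $s$ costs $b^{-s}$. An *instance of depth $a$* is a nonempty set of disjoint nodes of depth at most $a$, called *requests*. A request is revealed when it starts, and it must be covered by buying it or an ancestor.

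Put $f(u)=C_u$ at requests, and use (1) at their proper ancestors. Elsewhere put $f=0$. Tightness and the bits are defined as before, and $f$ without an argument denotes the value at the root. Bits deeper than $a$ are pure noise, so the game is finite and the minimax theorem applies. By delaying purchases, we may assume that an algorithm buys only to cover the current request.

For a distribution $\mu$ on instances, let $V(\mu)$ be the least expected cost of an algorithm, and let $r(\mu)=V(\mu)/\mathbb E_\mu f\ge1$. This subsection applies to either timing of the advice.

A distribution of depth $a$ gives the lower bound $r(\mu)$ for the original problem whenever $K\ge a+O(1)$. To see this, say that $m$ items are *spread* in a node if they are divided among its children as evenly as possible, recursively. A node $s$ levels down then gets at most $\lceil md^{-s}\rceil$ items.

Replace a request at level $i$ by $\lceil b^i\rceil$ spread rainy days. A descendant of level $s\in[1,i)$ gets at most $(b/d)b^s+2$ days, which is below $b^s$ once $s$ exceeds a constant. At smaller $s$ it gets at most one day, provided that $i$ exceeds a constant. So the request is tight and no proper descendant with a bit is tight. Serving it from inside costs at least its price. An algorithm for the original problem thus gives one for the game, at no greater cost after scaling.

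Let $\chi(\mu)$ be the second moment, under pure noise, of the likelihood ratio of all bits under $\mu$ against pure noise. It is convex in $\mu$, and the total variation distance between the two laws is at most $\frac12\sqrt{\chi(\mu)-1}$. Changing the tightness of one node changes probabilities by a factor of at most $1/p$.

The next lemma makes the optimum of a hard distribution almost deterministic.

**Lemma 4.** *There is a constant $c$ with the following property. Let $\mu$ have depth $a$, let $r=r(\mu)$, and let $\mathbb E_\mu f\ge1/M$ with $M\ge2$. Let $0<\delta\le y\le1/(16r)$, and let $h\ge c\ln(M/\delta)$ be an integer. Then some distribution $\beta$ of depth $a+h$ satisfies:*

*(a) its instances have $|f-y|\le\delta$ and have tight nodes only at depths in $[h,h+a]$;*

*(b) $V(\beta)\ge ry-3\delta$;*

*(c) $\chi(\beta)\le(1+\delta^2)\exp\big(4dM^2\chi(\mu)(b^2/d)^h\big)$.*

*Proof.* Let $m=\lceil yb^h/\mathbb E_\mu f\rceil$, and let $e$ be least with $d^e\ge m$. For large $c$ we have $m\le2yb^h/\mathbb E_\mu f\le2Mb^h$ and $e\le h$. Spread $m$ *slots* over the nodes of depth $e$. In each slot choose a uniformly random node of depth $h$, called a *cell*, and place in it an independent scaled sample of $\mu$. In the *ideal experiment*, the bits at depths less than $h$ are generated as if no node there were tight.

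Take an optimal algorithm for $\mu$, and make it buy the root instead of any purchase that would take its total above $1$. This *reference algorithm* pays at most $2$, and at most $2V(\mu)$ in expectation. For $w$ of depth less than $h$, let $Z_w$ be its total cost on the cells in $w$. Let $Y_w\le Z_w$ be the sum of the optima of these cells.

Call $w$ *crowded* if the prices of its cells add up to at least $C_w$. A crowded node has at least two cells. So its depth $s$ is less than $e$, and it has a fixed number of cells, at most $2md^{-s}$. Consequently
$$(d/b)^s\le4M,\qquad\mathbb EZ_w\le8ry\,d^{-s}\le C_w/2.$$
Thus there are $M^{O(1)}$ crowded nodes, each of price at least $M^{-O(1)}$. At these nodes and at the root, $Y_w$ and $Z_w$ have variance at most $4mb^{-2h}\le8Mb^{-h}$. Also $|\mathbb EY_{\rm root}-y|\le b^{-h}$.

Let $\mathcal T$ be the event that $|Y_{\rm root}-y|\le\delta$ and $Y_w<C_w$ for all crowded $w$. For large $c$, the variance bound gives
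$$\Pr[\text{not }\mathcal T]\le\delta^2/4,\qquad\sum_{w\text{ crowded}}\mathbb E(Z_w-C_w)^+\le\delta.\tag{4}$$
Let $\beta$ be the law of the instance given $\mathcal T$. On $\mathcal T$ no node of depth less than $h$ is tight. This proves (a), and shows that the ideal experiment given $\mathcal T$ is the true experiment for $\beta$.

For (b), take an optimal algorithm for $\beta$, extended to all inputs. Make it buy the root instead of any purchase that would take its total above $1/\delta$. Since $V(\beta)\le1$, this adds at most $\delta$ to its expected cost. It now never pays more than $2/\delta$. By (4), its expected cost in the ideal experiment is at most $V(\beta)+2\delta$.

Next, replace each purchase of a node $w$ of depth less than $h$. If $w$ is not crowded, buy its cells. Otherwise serve the remaining requests of $w$ with the permits of the reference algorithm, simulated from the start of each cell. By (4), the expected cost is now at most $V(\beta)+3\delta$.

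All purchases now lie inside cells. Conditionally on the positions of the cells and on everything outside one cell, the purchases in that cell form an algorithm for a scaled copy of $\mu$. So the expected cost is at least $mb^{-h}V(\mu)\ge ry$.

For (c), the ideal likelihood ratio is a product of $m$ factors that are independent under pure noise. Each factor is an average of $d^{h-e}$ independent variables with mean $1$ and second moment $\chi(\mu)$. The second moment of the product is at most $\exp(m\chi(\mu)d^{e-h})$, and $md^e\le dm^2\le4dM^2b^{2h}$. Conditioning multiplies the bound by at most $\Pr[\mathcal T]^{-2}\le1+\delta^2$. □

We now place several such distributions one after another. Let $N=d^g$ be sufficiently large, and put $r^*=N^{1-\gamma}/48$. Call the $N$ nodes of depth $g$ *seasons*, and their proper ancestors *top nodes*. There are fewer than $N$ top nodes.

Suppose that the first $k$ seasons have optimum $z$ and the others are empty. The tightness of a top node is monotone in each season's optimum, so it changes at no more than one value of $z$. Over all $k$ and all top nodes, there are fewer than $N^2$ such values. Fix $z\in[2/N,3/N]$ at distance more than $N^{-4}$ from all of them. Put $y=zb^g$, so that $y\le1/(16r^*)$.

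Let $\beta_1,\dots,\beta_N$ be distributions such that $|f-y|\le\delta_l\le N^{-4}$ under $\beta_l$ and $V(\beta_l)\ge r_ly-3\delta_l$. Let $I_k$ be the random instance with independent scaled samples of $\beta_1,\dots,\beta_k$ in the first $k$ seasons. By the choice of $z$, the set of tight top nodes of $I_k$ depends only on $k$.

**Lemma 5.** *Suppose that an algorithm satisfies $\mathbb E\,ALG(I_k)\le R\,\mathbb Ef(I_k)$ for all $k$, where $\max_lr_l\le R\le N$. Let $x_{l,k}$ be its expected spending on top nodes during the first $l$ seasons of $I_k$, and put*
$$U_k=\sum_{l\le k}(R-r_l+2N\delta_l)+\sum_{l<k}x_{l,k}.$$
*Then $x_{k,k}\le\frac b{b-1}U_k$ for all $k$, and $U_N\ge1$.*

*Proof.* Fix $l\le k$. We obtain an algorithm for $\beta_l$ by simulating the rest of $I_k$, and buying season $l$ whenever a purchased top node covers it. A top node costs at least $b$ times as much as a season. So the original algorithm spends at least $r_lz-3\delta_l-x_{l,k}/b$ inside season $l$ in expectation. Hence
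$$x_{k,k}+\sum_{l\le k}\Big(r_lz-3\delta_l-\frac{x_{l,k}}b\Big)\le R\,\mathbb Ef(I_k)\le R\Big(kz-(kz-1)^++\sum_{l\le k}\delta_l\Big).$$
Since $z\le1$ and $R+3\le2N$, this gives
$$(1-1/b)\,x_{k,k}+R(kz-1)^+\le U_k .$$
Both claims follow, because $R\ge1$ and $Nz\ge2$. □

### 4.2 LATE ADVICE AND SMALL EXPONENTS

**Theorem 3.** *For every $\gamma\in(0,1)$, $R_{\rm late}=\Omega((\log K)^{1-\gamma})$. The same bound holds for $R_{\rm early}$ if $\gamma<1/2$. If $\gamma=1/2$, then $R_{\rm early}=\Omega(\sqrt{\log\log K})$.*

*Proof.* A season has optimum at most $4/N$, so a top node of depth $s$ can be tight only if $(d/b)^s\le4$. Let $\nu$ be the number of nodes at such depths, which is a constant. Put
$$\Lambda=p^{-\nu},\qquad\Lambda'=\frac{b\Lambda}{b-1},\qquad\delta=N^{-4}(1+\Lambda')^{-N}.$$
Call $\mu$ *admissible* if $\mathbb E_\mu f\ge1/N$ and, in the early model, $\chi(\mu)\le2\Lambda^2$. A single request at the root is admissible. Given an admissible $\mu$ of depth $a$ with $r=r(\mu)\le r^*$, we construct an admissible $\mu'$ with $r(\mu')\ge r+\delta$.

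Apply Lemma 4 with $M=N$ and $h=O(N)$ to obtain $\beta$. In the early model we also require $\chi(\beta)\le1+4\delta^2$. For $\gamma<1/2$ we have $b^2<d$, so this follows from (c) for a suitable $h=O(N)$.

For $\gamma=1/2$ in the early model, apply the lemma with each of the values $t(h+a+1)$, $t=1,\dots,T$, in place of $h$. Let $\beta$ be the uniform mixture of the results. It retains $|f-y|\le\delta$, and it retains (b) because $V$ is concave. By (a), the $T$ likelihood ratios depend on disjoint sets of bits, so they are independent under pure noise. By (c), $\chi(\beta)\le1+e^{O(N^2)}/T$. Thus $T=e^{O(N^2)}$ suffices.

Take all $\beta_l=\beta$, and suppose that an algorithm satisfies the hypothesis of Lemma 5 with $R=r+\delta$. Its spending on top nodes during the first $l$ seasons lies in $[0,N]$. To pass from $I_k$ to $I_l$, first replace the bits of the later seasons by pure noise. In the late model these bits have not yet been seen. In the early model their law changes by at most $N\delta$ in total variation. Then change the law of the top bits, which costs a factor of at most $\Lambda$. Thus
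$$x_{l,k}\le\Lambda x_{l,l}+N^2\delta .$$
Lemma 5 now gives $U_k\le2N^3\delta+\Lambda'\sum_{l<k}U_l$. So $U_N\le2N^3\delta(1+\Lambda')^N<1$, which contradicts the same lemma.

By the minimax theorem, some mixture $\mu'$ of $I_1,\dots,I_N$ has $r(\mu')\ge r+\delta$. Its optimum is at least $z-\delta\ge1/N$. In the early model, $\chi(\mu')\le\Lambda^2(1+4\delta^2)^N\le2\Lambda^2$. So $\mu'$ is admissible.

After at most $N/\delta=e^{O(N)}$ rounds the ratio exceeds $r^*$. In the first two cases of the theorem, each round adds $O(N)$ to the depth, so we can take $N=\Theta(\log K)$. In the last case, each round multiplies $a+1$ by at most $e^{O(N^2)}$, so we can take $N=\Theta(\log\log K)$. □

### 4.3 EARLY ADVICE AND ALL EXPONENTS

For $\gamma>1/2$ the later seasons can be detected in advance. We make each season so much shallower than the previous one that the chance of a false detection, although tiny, is more than the algorithm can afford.

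**Theorem 4.** *For every $\gamma\in(0,1)$, $R_{\rm early}=\Omega(\alpha(K)^{1-\gamma})$.*

*Proof.* Let $\varrho(a)$ be the smaller of $N$ and the optimal ratio of the game on instances of depth $a$. This function is nondecreasing. By the minimax theorem, that optimal ratio is the maximum of $r(\mu)$ over distributions of depth $a$. Write $F=A_3$.

We claim that for all $k\ge0$ and $x\ge N$ there are integers $x=a_{k+1}<a_k<\dots<a_0\le A_{2k+3}(x)$ such that
$$a_l\ge F(a_{l+1}),\qquad\varrho(a_0)-\varrho(a_l)\le1/F(a_{l+1})\qquad(0\le l\le k).\tag{5}$$
For $k=0$ take $a_0=F(x)$. For $k\ge1$, put $z_0=F(x)$ and $z_{t+1}=A_{2k+1}(z_t)$. Since $0\le\varrho\le x$, some $t<xF(x)$ has $\varrho(z_{t+1})-\varrho(z_t)\le1/F(x)$. Apply the claim for $k-1$ to $a_k=z_t$. Then $a_0\le z_{t+1}$, which gives (5) for $l=k$. As $xF(x)\le A_4(x)$, we also have
$$z_{t+1}\le A_{2k+2}(xF(x))\le A_{2k+2}(A_{2k+2}(x))\le A_{2k+3}(x).$$
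This proves the claim.

Take $k=x=N$, and suppose that $R=\varrho(a_0)\le r^*$. For $1\le l\le N$, choose a distribution of depth $a_l$ with ratio $r_l=\varrho(a_l)$. Obtain $\beta_l$ from it by Lemma 4, with
$$M=b^{a_l},\qquad\delta_l=1/F(a_{l+1})\ge1/a_l,\qquad h=O(a_l).$$
For large $N$, the requests of season $l$ have depth at most $a_l^2\le a_0$. So Lemma 5 applies to an optimal algorithm for depth $a_0$.

For $l<k$, couple $I_l$ and $I_k$ to agree on the first $l$ seasons. Their tight nodes then differ only at depths up to $a_{l+1}^2$. Therefore
$$x_{l,k}\le\Lambda_lx_{l,l},\qquad\text{where }\ln\Lambda_l=d^{\,a_{l+1}^2+1}\ln(1/p).$$

We show by induction that $U_k\le4N^2\delta_k$. The $\delta_l$ increase with $l$, so by (5) the first sum in $U_k$ is at most $3N^2\delta_k$. For $l<k$, Lemma 5 and the induction hypothesis give
$$x_{l,k}\le\frac b{b-1}\cdot\frac{4N^2\Lambda_l}{F(a_{l+1})}\le\frac1{a_{l+1}}\le\frac1{a_k}\le\delta_k .$$
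The second inequality holds for large $N$, because $a_{l+1}\ge N$ and $F$ grows at least as fast as a tower. This completes the induction.

We obtain $U_N\le4N^2/F(N)<1$, contradicting Lemma 5. Thus the ratio exceeds $N^{1-\gamma}/48$ at depth $A_{2N+3}(N)\le A_{2N+4}(2)$. For large $N$, this bound transfers to the original problem whenever $\alpha(K)>2N+5$. We take $N$ to be the largest such power of $d$. □

## 5 CONCLUSIONS

We determined the order of the optimal competitive ratio for geometrically priced permits with noisy purchase advice. Advice given when each permit starts improves the ratio by at most a constant factor. The same holds for advice given in advance when $\gamma<1/2$. When $\gamma>1/2$, advance advice reduces the ratio to $\Theta(\alpha(K)^{1-\gamma})$. The exact order for early advice at $\gamma=1/2$ remains open. Our bounds are asymptotic in $K$, and they do not determine the best constant for three permit types.

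## REFERENCES

A. J. Ameli, L. Sanità, and M. Venzin. Learning-augmented online covering problems. arXiv:2507.06032, 2025.

K. Anand, R. Ge, and D. Panigrahi. Customizing ML predictions for online algorithms. *ICML*, 2020.

Anonymous. The primal-dual learning augmented algorithm for parking permit problem with three permit types. Manuscript under review, n.d.

N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science*, 3(2–3):93–263, 2009.

C. Coester, A. Tudose, and A. Turoczy. Learning-augmented online minimization with dual predictions. *ICML*, 2026. arXiv:2606.05380.

C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. *ESA*, LIPIcs 388, pp. 81:1–81:16, 2026.

J. Dallot, Y. Emek, Y. Gil, M. Pacut, and S. Schmid. Online algorithms with unreliable guidance. arXiv:2602.20706, 2026.

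Y. Emek, Y. Gil, M. Pacut, and S. Schmid. Online algorithms with randomly infused advice. arXiv:2302.05366, 2023.

S. Graf, R. D. Mauldin, and S. C. Williams. The exact Hausdorff dimension in random recursive constructions. *Memoirs of the AMS*, 71(381), 1988.

A. Gupta, D. Panigrahi, B. Subercaseaux, and K. Sun. Augmenting online algorithms with ε-accurate predictions. *NeurIPS*, 2022.

Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6:47–69, 1997.

Y. Kharchenko and A. Kononov. A learning-augmented algorithm for the parking permit problem with three permit types. *LNCS*, 14766:116–126, 2024.

A. Meyerson. The parking permit problem. *FOCS*, pp. 274–282, 2005.

R. E. Tarjan. Efficiency of a good but not linear set union algorithm. *Journal of the ACM*, 22(2):215–225, 1975.
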